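# Convex Level Sets Do Not Make a Finite Statistic Approximately Elicitable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistic with finitely many values can have convex level sets and yet admit no strictly proper scoring rule. This paper measures how large the failure can be. A risk-neutral forecaster, whose distribution is drawn from a prior, chooses among $M$ state-contingent payments, and the value of the statistic is inferred from his choice. For every $\epsilon\in(0,1)$, on a fixed space of $O(\epsilon^{-9})$ states and for arbitrarily large $n$, we construct a statistic with $n$ convex level sets and a prior under which the inference is correct with probability at most $(Mn)^\epsilon/n$. A blind guess achieves $1/n$, and no such example exists with $o(1/\epsilon)$ states. Under the uniform prior, with a number of states that grows with $n$, we construct statistics with convex level sets for which every scoring rule yields a true report with probability at most $n^{-c/\log\log n}$. With three states and the uniform prior, probability $1/33$ is always attainable.

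## 1 Introduction

A decision maker puts a multiple-choice question to a forecaster. The correct answer depends on the distribution of a state of Nature, which only the forecaster knows. She can pay him according to his answer and the one state that is later observed. Lambert and Shoham (2009) and Lambert (2012) show that she can give him strict incentives exactly when the answers divide the simplex of distributions into a power diagram. Each answer must therefore correspond to a convex set, but convexity is not enough. In contrast, convexity does suffice for Lambert's regular real-valued continuous statistics.

Lambert (2012) remarks that his Voronoi test can be much more demanding than the convexity test, especially in high dimensions. His example, however, barely fails. It asks whether sun has probability at least one half and, if not, whether rain or snow is more likely. A large stake on the first part and a small stake on the second give the right answer outside a set of arbitrarily small area. One could thus hope for an approximate characterization in which convexity is sufficient after all.

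This paper addresses two questions. First, what probability of a true answer does convexity guarantee when the forecaster's distribution is drawn from a prior? Second, does it help to offer many more reports than there are answers?

Convexity guarantees almost nothing, and polynomially many reports do not repair this. With $n$ answers, the decision maker is right with probability at least $1/n$ without asking anyone. Theorem 1 constructs a convex statistic and a prior for which $M$ reports improve on $1/n$ by a factor of at most $(Mn)^\epsilon$. The number of states is $O(\epsilon^{-9})$, independently of $n$ and $M$. The prior is highly concentrated, so we also study the uniform prior. There, Theorem 2 shows that the share of the simplex on which a scoring rule gets true reports can be as small as $n^{-c/\log\log n}$, if the number of states grows with $n$. Theorem 3 shows that neither conclusion is possible with three states.

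The necessity of convex level sets goes back to Osband (1985). Borgwardt and Frongillo (2017) decide the exact Voronoi test by linear programming. Another branch of the literature asks how many real numbers must be reported to obtain a statistic exactly (Lambert et al., 2008; Frongillo and Kash, 2021). Jia (2026) proves that, among identifiable reports, this number can exceed by any amount the number of equations needed to identify the statistic. These results concern exact truthfulness and do not quantify how often a forecaster must misreport.

The closest result I know of concerns classification, where a scoring rule corresponds to a linear multiclass predictor. Daniely et al. (2012) prove that, with enough classes, pairwise linear comparisons can have strictly smaller error than every linear multiclass predictor; see also Borgwardt (2013). Pairwise comparisons reproduce every convex partition. Theorem 1 therefore widens this strict inequality to essentially the largest possible gap, error $0$ against error $1-n^{-1+2\epsilon}$, in fixed dimension and for classes that tile the domain. Related geometric work separates whole convex sets by successive hyperplane cuts (Pach and Tardos, 2000; de Berg et al., 2026). Our bounds allow arbitrary power diagrams and give credit for every correctly reported part of a level set.

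Section 2 presents the model. Section 3 treats arbitrary priors and Section 4 the uniform prior. Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Model

Let $\Omega$ be a set of $d$ states and $\Delta\Omega$ the simplex of distributions over $\Omega$.

**Statistics.** A finite statistic $(\Theta,F)$ assigns to each of its $n$ values $\theta$ the level set $F(\theta)\subseteq\Delta\Omega$ on which $\theta$ is true. It is *convex* if its level sets are closed and convex, cover $\Delta\Omega$, and have nonempty, pairwise disjoint interiors.

**Mechanisms.** A *mechanism* has an ordered list of $M$ messages. Message $i$ pays $S(i,\omega)$ in state $\omega$ and is read as a value $\theta^i\in\Theta$. A *scoring rule* is a mechanism with exactly one message for each value.

A forecaster with distribution $p$ sends the first message that maximizes $f_i(p)=\mathsf E_{\omega\sim p}S(i,\omega)$. The $f_i$ are arbitrary affine functions. We may therefore identify $\Delta\Omega$ with any full-dimensional simplex in $\mathbb R^{d-1}$ and extend the mechanism to that whole space. The set $W_i$ of points at which message $i$ is sent is convex.

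**Accuracy.** A *prior* is a probability measure on $\Delta\Omega$ that has a density. The order of the messages thus matters only among those with identical payments.

**Definition 1.** The *accuracy* of a mechanism is the probability, for $p$ drawn from the prior, that the message $i$ sent at $p$ satisfies $p\in F(\theta^i)$.

The mechanism may be designed with knowledge of the prior. There are two elementary benchmarks.

**Proposition 1.** *For every convex statistic and every prior, some scoring rule has accuracy at least $1/n$, and some mechanism with at most $n^{2d}$ messages has accuracy $1$.*

*Proof.* For the first claim, pay $1$ for reporting the most likely value and $0$ otherwise. For the second, take an affine function $a_e$ separating each pair $e$ of level sets. The convex function $\sum_e|a_e|$ has at most $n^{2d}$ affine pieces, and each lies over a single level set. Use the pieces as messages. □

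Both negative results use incentives only through the convexity of the $W_i$ and the following lemma.

**Lemma 1.** *Let $A$ be a set of at least two messages, and choose $c_i\in W_i$ for each $i\in A$. There is a linear functional $\varphi$ with $\max_{i,j\in A}\varphi(c_i-c_j)=1$ such that $|\varphi(\xi)|\le2$ whenever $c_i+\xi$ and $c_i-\xi$ both lie in $W_i$ for some $i\in A$.*

*Proof.* Put $\mu_{ij}=f_i(c_i)-f_j(c_i)\ge0$. These numbers are not all zero, since otherwise only the first message of $A$ could be sent at the points $c_i$. Let $\mu_{ab}>0$ be the largest, let $\ell_i$ be the linear part of $f_i$, and take $\varphi=\ell_a-\ell_b$. Then $\varphi(c_a-c_b)=\mu_{ab}+\mu_{ba}\ge\mu_{ab}$.

If $c_i\pm\xi\in W_i$, then $|(\ell_i-\ell_j)(\xi)|\le\mu_{ij}$ for every $j\in A$. Taking $j=a$ and $j=b$ gives $|\varphi(\xi)|\le2\mu_{ab}$. Rescale $\varphi$. □

## 3 Statistics under an Arbitrary Prior

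**Theorem 1.** *Let $r\ge6$ be an integer. There is a space of at most $r^9$ states on which, for infinitely many $n$, there exist a convex statistic with $n$ values and a prior such that, for every $M$, every mechanism with $M$ messages has accuracy at most*
$$\frac{(Mn)^{6/r}}{n}.$$

For scoring rules the bound is $n^{-1+12/r}$. By Proposition 1, the limiting exponent $-1$ cannot be improved. The same proposition shows that a bound $(Mn)^\epsilon/n$ valid for all $M$ requires $\epsilon\ge1/(2d+1)$. The number of states needed for such a bound is thus between order $1/\epsilon$ and order $\epsilon^{-9}$.

**The statistic.** Let $g$ be a large integer and set
$$k=r^2,\qquad h=r^5,\qquad G=\{1,\dots,g\}^k,\qquad m=g^{kh}.$$
Let $\mathcal X$ be the space of pairs $(X,y)$, where $X$ is a skew-symmetric $k\times k$ matrix and $y\in\mathbb R^k$. For $\theta\in G$ and a small $\eta>0$, fixed in the Appendix, define
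$$P_\theta=\{(X,y):\|y-X\theta-\eta\theta\|_\infty\le\eta/(3k)\}.$$
These polyhedra are pairwise disjoint, because skew symmetry gives $\|X\Delta+\eta\Delta\|_2\ge\eta\|\Delta\|_2$ for every vector $\Delta$. The underlying map is the standard example of a monotone map that need not be a gradient (Rockafellar, 1970, Section 24).

The $2kg^k$ facet hyperplanes of the $P_\theta$ cut $\mathcal X$ into convex cells. Call a cell a *stopping cell* if it lies in no $P_\theta$. A point of $\mathcal X^h$ consists of $h$ *blocks*, which the statistic reads in order. If the current block lies in $P_\theta$, it records $\theta$ and continues. If the block lies in a stopping cell, it records that cell and stops. The value of the statistic is the record. Its level sets are products of polyhedra, and they tile $\mathcal X^h$.

**The prior.** Write $a\wedge b=ab^{\mathsf T}-ba^{\mathsf T}$. Draw, independently and uniformly, a label $\theta\in G^h$, vectors $u_{tl}\in G$ and vectors $v_{tl}\in[0,1]^k$, for $t\le h$ and $l\le r$. Let $\pi_0$ be the law of
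$$x(\theta,u,v)=\big(X_t,\;X_t\theta_t+\eta\theta_t\big)_{t\le h},\qquad X_t=\sum_{l\le r}u_{tl}\wedge v_{tl}.$$
This point is interior to the level set of $\theta$.

Identify $\Delta\Omega$ with a simplex in $\mathcal X^h$ whose interior contains the support of $\pi_0$. Discard the values whose level sets miss that interior. There are $hk(k+1)/2+1\le r^9$ states, and
$$m\le n=O_r\big(mg^{k^3}\big)=O_r\big(m^{1+1/r}\big).\tag{1}$$
The prior is $\pi_0$ smoothed by a small independent translation.

*Proof intuition for Theorem 1.* Fix $u$ and the integers $u_{tl}\cdot\theta_t$, which reveal little about $\theta$. If $\eta$ were zero, the points with different labels would lie on flats of relatively small codimension that cross one another. A mechanism could separate them only by cutting them into small pieces, and each piece costs a message.

The term $\eta\theta$ makes the flats disjoint, so the mechanism might try to read it instead. This requires functionals that vanish on the noise $v$, and such functionals depend on $u$. A message that succeeds for many $u$ can use only functionals that work for many $u$, and these distinguish few labels.

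The two approaches can be interleaved in any order. The proof handles them together by choosing a set of messages that maximizes a potential, and showing by Lemma 1 that it has only one element. Finally, stopping cells are never subdivided. With many blocks they therefore add little to the exponent in (1). □

## 4 Statistics under the Uniform Prior

The prior of Theorem 1 lives on very thin level sets. The next result shows that a large loss remains when accuracy is simply a share of the volume of the simplex.

**Theorem 2.** *For every integer $h\ge2$ there is a convex statistic on $3h+1$ states, with $n\le(300h^4)^{6h}$ values, for which every scoring rule has accuracy at most $5(7/8)^{h/3}$ under the uniform prior. For large $h$ this is at most $n^{-c/\log\log n}$, where $c>0$ is an absolute constant.*

Give each unit cube of the integer grid in $\mathbb R^3$ the parities $(e_1,e_2,e_3)$ of its lowest corner. With indices modulo $3$, the cubes with $(e_{i+1},e_{i+2})=(1,0)$ form infinite square rods parallel to axis $i$. The three families of rods have disjoint interiors and fill three quarters of space. Together with the remaining unit cubes they form a convex tiling. Such rods are familiar from lower bounds for binary space partitions (Paterson and Yao, 1992). The statistic is the product of $h$ copies of this tiling, restricted to a large simplex.

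*Proof intuition for Theorem 2.* Three long rods in different directions that pass close to one another cannot all be reported truthfully along their whole length, by Lemma 1. This suggests a constant loss in each copy. The difficulty is that a scoring rule can link the copies, for instance by confining true reports to thin slabs that cut across all of them. The proof tracks the *squares* of the volumes that are truthfully reported. Thin slabs lose more in this sum than they gain by their number, so the losses multiply. □

Neither theorem can be seen in a picture of the two-dimensional simplex.

**Theorem 3.** *Consider a convex statistic with $n\ge2$ values on three states. Under the uniform prior, some scoring rule has accuracy at least $1/33$. Under any prior, some mechanism with at most $n$ messages has accuracy at least $c/\log n$, where $c>0$ is an absolute constant.*

The second claim follows quickly from results of Paterson and Yao (1990) and Daniely et al. (2012). It is included for comparison with Theorem 1.

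## 5 Concluding Remarks

Lambert's characterization of finite statistics cannot be relaxed to convexity by tolerating errors. Uniformly over state spaces and priors, convexity does not guarantee accuracy $n^{-a}$ for any $a<1$, even with polynomially many messages. Linking many questions in one scoring rule does not prevent the loss under the uniform prior either.

Two quantitative gaps remain. The exact number of states needed in Theorem 1 is not determined, and I have not tried to optimize the power $9$. I also do not know whether the factor $\log\log n$ can be removed from Theorem 2.

## Appendix

A *symmetric body* is a compact convex set, symmetric about the origin, with nonempty interior in the space under consideration. Volume in dimension zero is $1$. We use three standard facts.

**(C1)** If $C\subset\mathbb R^p$ is bounded and convex with positive volume and centroid $z$, then $z+\overline{C-C}/(p+2)\subseteq C$ and $\operatorname{vol}(C-C)\ge2^p\operatorname{vol}C$. These follow from $-(C-z)\subseteq p(\overline C-z)$ and the Brunn–Minkowski inequality.

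**(C2)** Among parallel sections of a symmetric body $Z\subset\mathbb R^p$, the central one is largest. Comparison with the double cone over that section gives, for a nonzero linear functional $\psi$,
$$\operatorname{vol}(Z\cap\{|\psi|\le a\})\le\frac{pa}{\max_Z\psi}\operatorname{vol}Z.$$

**(C3)** For a symmetric body $Z\subset\mathbb R^p\times\mathbb R^{p'}$, the volume of its section by the first factor times the volume of its projection on the second is at most $2^{p+p'}\operatorname{vol}Z$. Indeed, over each point of half the projection lies a translate of half the section. This is a weak form of an inequality of Rogers and Shephard (1958).

## A Proofs of Section 3

Write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $r$. Throughout, $g$ is large in terms of $r$. Put $D=hrk$ and $q=1+1/r$. For a linear subspace $N\subseteq\mathbb R^k$, define
$$\delta(N)=g^{-k}\,\big|N\cap\{-g,\dots,g\}^k\big|.$$

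**Lemma 2.**

*(a) $\delta(N\cap N')\gtrsim\delta(N)\delta(N')$.*

*(b) $\delta(\Delta^\perp)\gtrsim g^{-2}$ for $\Delta\in\{-g,\dots,g\}^k$.*

*(c) If $L\subseteq H$ are subspaces, a subset of $G$ lying in one coset of $H$ meets at most $5^k\delta(H)/\delta(L)$ cosets of $L$.*

*Proof.* Suppose a coset of $N$ contains $p$ integer points of $[-2g,2g]^k$. Cut that cube into $5^k$ boxes of side at most $g$, take the box with the most such points, and subtract one of them from all of them. This gives $\delta(N)\ge5^{-k}g^{-k}p$. We apply this observation three times.

For (a), the sums of a point counted by $\delta(N)$ and a point counted by $\delta(N')$ take at most $(5g)^k$ values. The first summands of the most frequent sum give $\gtrsim\delta(N)\delta(N')g^k$ points in a coset of $N\cap N'$.

For (b), the map $a\mapsto a\cdot\Delta$ takes $\lesssim g^2$ values on $G$.

For (c), pick one point of the subset in each coset of $L$ that it meets, and add $L\cap\{-g,\dots,g\}^k$ to each. The resulting sets are disjoint and lie in one coset of $H$. □

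### A.1 Proof of Theorem 1

**Step 1: the choice of $\eta$.** For $\theta\in G$, define the bilinear map
$$e_\theta(a,b)=\big(a\wedge b,\,(a\wedge b)\theta\big)\in\mathcal X.$$
Let $\mathcal E$ be the finite set of the $e_\theta(a,b)$ with $\theta,a\in G$ and $b$ a standard basis vector.

By finiteness, there is a number $C_g\ge1$ with the following property. Whenever $(0,\Delta)$, with $\Delta\in\{-g,\dots,g\}^k$, is in the span of a subset of $\mathcal E$, it is a combination of that subset whose coefficients have absolute sum at most $C_g$. Set
$$\gamma=m^{-2r},\qquad\eta=\gamma/(16hC_g).$$

Fix a mechanism. We may assume $M\le m^r$, since otherwise the claimed bound exceeds $1$. Only messages with $\theta^i\in G^h$ can be correct under $\pi_0$. For these, put
$$R_i=\{(u,v)\in G^{hr}\times[0,1]^D:\ x(\theta^i,u,v)\in W_i\},\qquad R_i^u=\{v:(u,v)\in R_i\}.$$
The accuracy under $\pi_0$ is $m^{-1}\sum_i\Pr(R_i)$. The map $x$ is affine in $u$ for fixed $v$, and affine in $v$ for fixed $u$. In particular $R_i^u$ is convex. Note that $|G^{hr}|=m^r$.

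**Step 2: anchored messages.** Let $c_0=2^{-2D-1}$. Say that $i$ is *anchored at $u$* if $\operatorname{vol}R_i^u\ge1/M$ and there exist $v$ and a set $U\subseteq G^{hr}$, with $|U|\ge c_0m^r/M$, such that
$$v\in R_i^{2u-u'}\quad\text{and}\quad v+[-\gamma,\gamma]^D\subseteq R_i^{u'}\qquad\text{for all }u'\in U.\tag{2}$$
We show that
$$\sum_i\Pr(R_i)\lesssim1+\mathsf E_u\sum_{i\text{ anchored at }u}\operatorname{vol}R_i^u.\tag{3}$$

In a convex set $R\subseteq[0,1]^D$, the points $v$ with $v+[-\gamma,\gamma]^D\not\subseteq R$ have volume at most $2D^2\gamma$. This is because one of the $2D$ points at distance $D\gamma$ from such a $v$ along an axis must be outside $R$. Discard the pairs $(i,v)$ for which $v$ is such a point of some $R_i^{u'}$. This removes at most $2D^2\gamma Mm^r\le2D^2$ from the left side of (3).

Next discard the pairs $(i,v)$ for which $T=\{u:(u,v)\in R_i\}$ has fewer than $m^r/M$ elements. This removes at most $1$.

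For a remaining pair, $T$ is the set of integer points of a convex set. Its largest parity class supplies at least $2c_0|T|^2$ ordered pairs whose midpoints lie in $T$. Each point is the midpoint of at most $|T|$ pairs. Hence at least $c_0|T|$ points $u\in T$ are midpoints of at least $c_0|T|$ pairs, and each such $u$ satisfies (2) with a set $U$ of the required size.

Integrate over $v$ and sum over $i$. The terms with $\operatorname{vol}R_i^u<1/M$ total at most $1$, which proves (3).

**Step 3: what an anchored message contains.** Fix $u$. For $i$ anchored at $u$, fix $v$ and $U$ as in (2). Then $v\in R_i^u$ by convexity. Let $v_i$ be the midpoint of $v$ and the centroid $\bar v$ of $R_i^u$, and put
$$c_i=x(\theta^i,u,v_i),\qquad B_i=\overline{R_i^u-R_i^u}/(2D+4).$$
By (C1), $v_i+B_i\subseteq R_i^u$ and $\operatorname{vol}B_i\gtrsim\operatorname{vol}R_i^u$.

Let $\mathcal E_i\subset\mathcal X^h$ consist of the vectors that vanish outside one block $t$ and equal $e_{\theta^i_t}(u'_{tl},b)$ in that block, where $u'\in U$, $l\le r$ and $b$ is a standard basis vector. For such a vector $e$, condition (2) puts $x(\theta^i,u',v)\pm\gamma e$ in $W_i$. Average with $x(\theta^i,2u-u',v)$, and then with $x(\theta^i,u,\bar v)$. This gives
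$$c_i\pm(\gamma/4)e\in W_i\qquad(e\in\mathcal E_i).\tag{4}$$

Let $N_{it}$ be the span of the vectors $u'_{tl}$, for $u'\in U$ and $l\le r$. Since $U\subseteq\prod_t(N_{it}\cap G)^r$,
$$\prod_t\delta(N_{it})\gtrsim M^{-1/r}.\tag{5}$$

**Step 4: counting.** Divide the messages anchored at $u$ into *classes* within which:

- the integers $s_{tl}=u_{tl}\cdot\theta^i_t$ are the same;
- $\operatorname{vol}R_i^u\in[b,2b)$ for a common power of two $b$;
- $\delta(N_{it})\in[\beta_t,2\beta_t)$ for common powers of two $\beta_1,\dots,\beta_h$.

There are $\lesssim g^{2rh}(\log g)^{h+1}$ classes. The next subsection proves the following bound.

**Lemma 3.** *Each class has $\lesssim g^{(2r+5)h}\,b^{-q^2}\prod_t\beta_t^{-2}$ messages.*

We have $b\gtrsim1/M$ and $q^2-1\le3/r$. Together with (5), this shows that a class contributes $\lesssim g^{(2r+5)h}M^{5/r}$ to the inner sum in (3). The accuracy under $\pi_0$ is therefore
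$$\lesssim M^{5/r}\,m^{-1+(4r+5)/r^2}(\log g)^{h+1}.$$
As $r\ge6$, we have $(4r+5)/r^2<5/r$. By (1), $m^{-1+5/r}\lesssim n^{-1+6/r}$. So the accuracy is at most $(Mn)^{6/r}/n$ for large $g$.

A sufficiently small translation of $\pi_0$ changes no true value, and a translate of a mechanism is a mechanism. The same bound thus holds for all small translates of $\pi_0$, and for their average over a small ball. That average has a density. □

### A.2 Proof of Lemma 3

Fix $u$ and a class. All sets of messages below are nonempty subsets of this class.

**Step 1: common coordinates.** Consider pairs $(v,w)\in\mathbb R^D\times\mathbb R^{hr}$ and the linear maps
$$\Gamma_\theta(v)=\big(v,(v_{tl}\cdot\theta_t)_{t,l}\big),\qquad
\Lambda(v,w)=\Big(\sum_lu_{tl}\wedge v_{tl},\ \sum_l(w_{tl}u_{tl}-s_{tl}v_{tl})\Big)_{t\le h}.$$
Put $z_i=\Gamma_{\theta^i}(v_i)$ and $K_i=\Gamma_{\theta^i}(B_i)$. The identity $(a\wedge a')\theta=(a'\cdot\theta)a-(a\cdot\theta)a'$ gives
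$$c_i=\Lambda z_i+\eta\,(0,\theta^i_t)_{t\le h},\qquad c_i+\Lambda K_i\subseteq W_i.\tag{6}$$

**Step 2: a potential.** For a set $A$ of messages, let $I(A)$ be the set of blocks in which all its labels agree. We attach to $A$ a volume weight and a lattice weight.

Fix an integer $\lambda$, depending only on $r$, with $(\lambda/(8D))^q>4\lambda$. Let $Z(A)$ be the convex hull of the sets $K_i$ and the points $\lambda(z_i-z_j)$, for $i,j\in A$. It lies in the subspace where $w_{tl}=v_{tl}\cdot\theta_t$ for all $t\in I(A)$, with $\theta_t$ the common label in that block. It spans this subspace, because in every other slot $(t,l)$ two labels give distinct hyperplanes of $\mathbb R^{k+1}$. So $Z(A)$ is a symmetric body there. We measure its volume in the coordinates $v$ and $(w_{tl})_{t\notin I(A)}$.

Write $p_I(Z)$ for the volume of the projection of $Z$ on the coordinates $(v_{tl})_{t\in I}$. The volume weight is
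$$V(A)=\operatorname{vol}Z(A)\cdot p_{I(A)}(Z(A))^{1/r}.$$
On $Z(A)$ the $v$-coordinates are $\lesssim1$ and the $w$-coordinates are $\lesssim g$ in absolute value. Hence
$$V(A)\lesssim g^{rh},\qquad V(\{i\})=(\operatorname{vol}B_i)^q\gtrsim b^q.\tag{7}$$

Next let $L_t(A)$ be the subspace of those $y\in\mathbb R^k$ for which $(0,y)$ is in the span of
$$\{e_{\theta^i_t}(a,a'):\ i\in A,\ a\in N_{it},\ a'\in\mathbb R^k\}.$$
Suppose $\Delta=\theta^i_t-\theta^j_t\ne0$ for some $i,j\in A$. For $a\in N_{it}\cap N_{jt}\cap\Delta^\perp$,
$$e_{\theta^i_t}(a,\Delta)-e_{\theta^j_t}(a,\Delta)=(0,\|\Delta\|_2^2\,a),$$
so $a\in L_t(A)$. By Lemma 2(a) and (b), for large $g$,
$$\delta(L_t(A))\ge\beta_t^2g^{-3}\qquad(t\notin I(A)).\tag{8}$$

Let $H_t(A)$ be the span of $L_t(A)$ and all differences $\theta^i_t-\theta^j_t$ with $i,j\in A$. The lattice weight is
$$\kappa(A)=\prod_t(4\cdot5^k)^{\dim H_t(A)}\max\{\delta(H_t(A)),\,\beta_t^2g^{-3}\}.$$
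No factor increases on passing to a subset of $A$, and
$$g^{-3h}\prod_t\beta_t^2\le\kappa(A)\lesssim1.\tag{9}$$

The potential is
$$\Phi(A)=\frac{|A|\,g^{(r+1)|I(A)|}}{V(A)^q\,\kappa(A)}.$$

**Step 3: spread sets.** Call $A$ *spread* if, in each block outside $I(A)$, no element of $G$ is the label of more than $g^{-r}|A|$ members. Any set can be made spread by repeatedly restricting to a label that violates this condition. Each restriction keeps more than a fraction $g^{-r}$ of the members and adds at least one block to $I$.

Let $A$ be spread, and write $Z=Z(A)$ and $I=I(A)$. For a nonempty set $J$ of blocks outside $I$, define
$$\rho_{i,J}(v,w)=(w_{tl}-v_{tl}\cdot\theta^i_t)_{t\in J,\,l\le r},\qquad\tau_J(i)=\operatorname{vol}\rho_{i,J}(Z)>0.$$
Call $i\in A$ *typical* if, for every such $J$, more than $h|A|/g$ members $j\in A$ have $\tau_J(j)\le\tau_J(i)$. At most $2^hh|A|/g$ members are not typical. So the set $A^\circ$ of typical members has size at least $|A|/2$.

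We claim that
$$V(A')\lesssim V(A)\qquad\text{for every }A'\subseteq A^\circ.\tag{10}$$
Let $J=I(A')\setminus I$. If $J$ is empty, the claim follows from $Z(A')\subseteq Z$. Otherwise take $i\in A'$ and put $\tau=\tau_J(i)$.

An affine subspace of dimension at most $r-1$ contains at most $g^{r-1}$ points of $G$. In a given block of $J$, it therefore contains the labels of at most $|A|/g$ members. Since $i$ is typical, we can choose successively $j_0,\dots,j_r\in A$, all with $\tau_J\le\tau$, whose labels are affinely independent in every block of $J$.

Let $Y$ be the projection of $Z$ on the coordinates $(v_{tl},w_{tl})_{t\in J}$. In each slot $(t,l)$, the $r+1$ functionals $w_{tl}-v_{tl}\cdot\theta_t^{j_a}$ are linearly independent. Complete them to a basis with $k-r$ coordinates of $v_{tl}$. The determinant of this basis is a nonzero integer, and the added coordinates are $\lesssim1$ on $Y$. Hence
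$$\operatorname{vol}Y\lesssim\prod_{a=0}^r\tau_J(j_a)\le\tau^{r+1}.$$

Now $Z(A')\subseteq Z\cap\ker\rho_{i,J}$. Replacing the coordinates $(w_{tl})_{t\in J}$ by $\rho_{i,J}$ preserves volume. Applying (C3) to $Z$ and to $Y$ thus gives
$$\operatorname{vol}Z(A')\lesssim\frac{\operatorname{vol}Z}{\tau},\qquad p_J(Z(A'))\lesssim\frac{\operatorname{vol}Y}{\tau}\lesssim\tau^r.$$
Since $p_{I\cup J}(Z(A'))\le p_I(Z)\,p_J(Z(A'))$, the powers of $\tau$ cancel in $V(A')$. This proves (10).

**Step 4: a maximizer.** From now on, let $A$ maximize $\Phi$ among spread sets. It has the following property.

$(*)$ *If $A'\subseteq A^\circ$ and $|A'|/\kappa(A')\ge|A|/(4\lambda\kappa(A))$, then $A'$ is spread and $I(A')=I(A)$.*

To see this, restrict $A'$ to a spread set $A''$ as in Step 3, and let $J=I(A'')\setminus I(A)$. Then $|A''|\ge g^{-r|J|}|A'|$. By (10), $\Phi(A'')\gtrsim g^{|J|}\Phi(A)$. For large $g$, maximality forces $J=\emptyset$. So no restriction took place and $A''=A'$.

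**Step 5: $H_t(A)=L_t(A)$ for every $t$.** Suppose $L=L_t(A)$ is a proper subspace of $H=H_t(A)$. Then $t\notin I(A)$. By Lemma 2(c), there is a set $A'\subseteq A^\circ$ whose labels in block $t$ lie in one coset of $L$, with
$$|A'|\ge\frac{\delta(L)}{2\cdot5^k\,\delta(H)}\,|A|.$$
We have $H_t(A')\subseteq L$. Using (8),
$$\kappa(A')\le\frac{\delta(L)}{4\cdot5^k\,\delta(H)}\,\kappa(A).$$
Thus $|A'|/\kappa(A')\ge2|A|/\kappa(A)$. By $(*)$, $A'$ is spread and $I(A')=I(A)$. So $V(A')\le V(A)$ and $\Phi(A')\ge2\Phi(A)$, a contradiction.

**Step 6: $A$ has one element.** Suppose $|A|\ge2$, and apply Lemma 1 to the points $c_i$. By (4), $|\varphi(e)|\le8/\gamma$ for every $e\in\mathcal E_i$ and $i\in A$.

By Step 5 and bilinearity, each vector $(0,\theta^i_t-\theta^j_t)$, placed in block $t$, is in the span of these vectors $e$. The choice of $C_g$ and $\eta$ gives
$$\big|\varphi\big(\eta\,(0,\theta^i_t-\theta^j_t)_{t\le h}\big)\big|\le8\eta hC_g/\gamma=1/2.$$
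By (6), the functional $\psi=\varphi\circ\Lambda$ therefore satisfies
$$\tfrac12\le\max_{i,j\in A}\psi(z_i-z_j)\le\tfrac32,\qquad|\psi|\le2\text{ on every }K_i,\ i\in A.$$

Cover the numbers $\psi(z_i)$ by $2\lambda$ intervals of length $1/\lambda$. One interval captures a set $A'\subseteq A^\circ$ with $|A'|\ge|A|/(4\lambda)$. By $(*)$, $A'$ is spread and $I(A')=I(A)$.

We have $Z(A')\subseteq Z(A)\cap\{|\psi|\le2\}$, whereas $\max_{Z(A)}\psi\ge\lambda/2$. The dimension is at most $2D$, so (C2) gives $V(A')\le(8D/\lambda)V(A)$. Hence
$$\frac{\Phi(A')}{\Phi(A)}\ge\frac{(\lambda/(8D))^q}{4\lambda}>1,$$
a contradiction.

**Step 7: conclusion.** Since $A$ is a singleton, (7) and (9) give
$$\Phi(A)\lesssim g^{(r+4)h}\,b^{-q^2}\prod_t\beta_t^{-2}.$$
Restrict the whole class $A_0$ to a spread set $A_1$. Then $|A_1|g^{r|I(A_1)|}\ge|A_0|$, so (7) and (9) give $\Phi(A_1)\gtrsim|A_0|g^{-(r+1)h}$. The lemma follows from $\Phi(A_1)\le\Phi(A)$. □

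## B Proofs of Section 4

### B.1 Proof of Theorem 2

Fix $h\ge2$ and put $\sigma=1/(5000h^4)$. Consider a space with $a$ blocks of three coordinates and $s$ further *single* coordinates, where $a+s\le h$. For $\tau\in\{1,2,3\}^a$, let $E_\tau$ be the span of the single axes and of axis $\tau_t$ in each block $t$.

An *$(a,s)$-configuration* consists of a mechanism on this space and distinct messages indexed by a set $A\subseteq\{1,2,3\}^a$. Each $\tau\in A$ has a center $c_\tau$ and a symmetric body $B_\tau$ in $E_\tau$ such that:

- $c_\tau+B_\tau\subseteq W_\tau$, and all coordinates of points of $B_\tau$ lie in $[-1,1]$;
- $\|c_\tau\|_\infty\le(h+1-a-s)\sigma$;
- in each block $t$, the two coordinates of $c_\tau$ other than coordinate $\tau_t$ depend only on $\tau_t$.

The *weight* of the configuration is $\sum_{\tau\in A}b_\tau^2$, where $b_\tau=2^{-(a+s)}\operatorname{vol}B_\tau\le1$.

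**Lemma 4.** *An $(a,s)$-configuration has weight at most $(5/2)^a$.*

*Proof.* We use induction on $2a+s$. The claim is clear if $|A|\le1$. Otherwise take $\varphi$ from Lemma 1, and rescale it so that a coefficient of largest absolute value, at coordinate $j$ say, equals $1$. There are at most $3h$ coordinates, so the numbers $\varphi(c_\tau)$ lie in an interval of length $12h^2\sigma$. By Lemma 1,
$$w_\tau:=\max_{B_\tau}\varphi\le24h^2\sigma.$$

*Case 1: $j$ is a single coordinate.* We show that the weight is at most $\frac12(5/2)^a$. The argument uses only the two bounds just obtained and the coefficient $1$ at $j$.

Every $w_\tau$ is positive. Group the messages by the number $w\in\{24h^2\sigma\,2^{-l}:l\ge0\}$ for which $w/2<w_\tau\le w$. Divide each group into at most $13h^2/w$ subgroups, in each of which $\varphi(c_\tau)$ lies in an interval of length $\sigma w$.

Take a subgroup, and let $y$ be the midpoint of its interval. For each member there is $\xi_\tau\in\sigma B_\tau$ with $\varphi(c_\tau+\xi_\tau)=y$. Replace $c_\tau$ by $c_\tau+\xi_\tau$, and $B_\tau$ by $(1-\sigma)(B_\tau\cap\ker\varphi)$. The new translated body lies in the old one and in the hyperplane $\varphi=y$. Parametrize this hyperplane by dropping coordinate $j$. The result is an $(a,s-1)$-configuration.

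Since the central section is largest, the new relative volumes satisfy
$$b'_\tau\ge(1-\sigma)^hb_\tau/w\ge b_\tau/(2w).$$
By induction the subgroup has weight at most $4w^2(5/2)^a$. The total weight is therefore at most
$$\sum_w52h^2w\,(5/2)^a\le2496\,h^4\sigma\,(5/2)^a\le\tfrac12(5/2)^a.$$

*Case 2: $j$ is coordinate $i$ of block $t$.* Divide $A$ into three parts according to $\tau_t$. Within a part, two coordinates of block $t$ are constant on all the sets $c_\tau+B_\tau$. Fix them and regard the third as a single coordinate. Each part becomes an $(a-1,s+1)$-configuration, of weight at most $(5/2)^{a-1}$.

In the part with $\tau_t=i$, coordinate $j$ is now single. The argument of Case 1, with the restriction of $\varphi$, halves the bound for that part. The total is at most $(1+1+\frac12)(5/2)^{a-1}$. □

We now prove the theorem.

**Step 1: reduction to a box.** Put $N=3h$ and $\ell=10^4h^6$. Identify $\Delta\Omega$ with
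$$T=\Big\{x\in\mathbb R^N_{\ge0}:\ \sum_jx_j\le N^2\ell\Big\}.$$
The values of the statistic are the tiles of the product tiling that meet the interior of $T$. There are at most $(N^2\ell)^N=(300h^4)^{6h}$ of them.

Cut the positive orthant into boxes of side $\ell$. Those that meet $T$ lie in $(1+1/N)T$, whose volume is at most $e\operatorname{vol}T$. Since $4^{1/3}e<5$, it suffices to show that, in each box, the share $\alpha$ of points at which the true tile is reported satisfies
$$\alpha^3\le4(7/8)^h.$$
A tile without a message counts as never reported.

**Step 2: deep points.** Let $x$ be uniform in a box. Let $H(x)$ be the set of blocks in which $x$ lies in a rod. Sliding these blocks along their rods, within the box, sweeps out a cube $Q(x)$ of side $\ell$ and dimension $|H(x)|$. Let $C(x)$ be the convex subset of $Q(x)$ on which the true tile is reported, and let $b(x)$ be its relative volume. Then $\alpha=\mathsf E\,b(x)$.

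Call $x$ *deep* if $b(x)>0$ and
$$x+\frac{\overline{C(x)-C(x)}}{h(h+2)}\subseteq C(x).$$
By (C1), shrinking $C(x)$ about its centroid by the factor $1-1/h$ gives a set of deep points. This set has at least a quarter of the volume of $C(x)$. By Jensen's inequality,
$$\mathsf E\big[b(x)^2\,\mathbb 1\{x\text{ deep}\}\big]\ge\tfrac14\mathsf E\,b(x)^3\ge\alpha^3/4.\tag{11}$$

**Step 3: a configuration at each location.** Condition on:

- the cube of the grid $2\mathbb Z^N$ that contains $x$, and the fractional parts of the coordinates of $x$;
- the set $H=H(x)$, and all blocks of $x$ outside $H$.

In each block of $H$, six unit cubes remain equally likely, two for each rod direction. Generate the choice by first selecting one cube for each direction at random, and then selecting the direction. Condition on the first selection too. Now $x$ is uniform over $3^{|H|}$ points $c_\tau$, $\tau\in\{1,2,3\}^H$. They lie in distinct tiles, and block $t$ of $c_\tau$ depends only on $\tau_t$.

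Restrict the mechanism to the blocks in $H$, the others being fixed. Move the center of the cube of side $2$ to the origin, and multiply all lengths by $h(h+2)/\ell\le\sigma$. The deep points $c_\tau$ then form an $(|H|,0)$-configuration. Their bodies are the sets $\overline{C-C}/\ell$, with $C$ measured before rescaling. By (C1), $b_\tau\ge b(c_\tau)$.

Lemma 4 thus bounds the conditional value of the left side of (11) by $(5/6)^{|H|}$. Each block belongs to $H$ independently with probability $3/4$. Therefore
$$\frac{\alpha^3}4\le\Big(\frac14+\frac34\cdot\frac56\Big)^h=\Big(\frac78\Big)^h.$$

Finally, $n\to\infty$ with $h$ by Proposition 1, and $\log n=O(h\log h)$. Hence $\log n/\log\log n=O(h)$, which gives the last claim. □

### B.2 Proof of Theorem 3

A partition made by successive straight cuts can be approximated by a mechanism with one message for each region (Daniely et al., 2012). Indeed, give a region the function $\sum_j\epsilon^ja_j$, where $a_j$ defines the $j$th cut leading to it and is signed to be positive on its side. At a point off the cutting lines, its own region wins for all small $\epsilon$. Deleting messages only enlarges the sets on which the others are sent.

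**Uniform prior.** Place the triangle in the strip $[0,1]\times\mathbb R$. Take a level set with horizontal width $w$ and longest vertical chord $\mu$. The middle half of its horizontal projection contains a dyadic interval of length at least $w/8$. By concavity, the vertical chords at the ends of this interval have length at least $\mu/4$. They span a trapezoid with at least $1/32$ of the area of the level set.

Successive cuts separate these $n$ trapezoids without cutting any of them. Start with the strip. Given a region over a dyadic interval $J$, cut along the top and bottom sides of each of its trapezoids whose interval is $J$. Cut the other resulting pieces along the vertical midline of $J$, and repeat in the pieces that still contain trapezoids. Keep one message for each trapezoid. As $\epsilon\to0$, the accuracy of the resulting scoring rule has lower limit at least $1/32$, so it eventually exceeds $1/33$.

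**Arbitrary prior.** By planarity, at most $3n$ pairs of level sets share a segment. Paterson and Yao (1990) show that, for any $p\ge2$ segments in the plane with disjoint relative interiors, successive straight cuts produce $O(p\log p)$ regions whose interiors meet no segment. Within the triangle, each region then lies in one level set. Keep the $n$ regions of largest prior probability, or all of them if there are fewer, and take $\epsilon$ small. □

## References

S. Borgwardt. On soft power diagrams. arXiv:1307.3949, 2013.

S. Borgwardt and R.M. Frongillo. Power diagram detection with applications to information elicitation. arXiv:1711.06207, 2017.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432, 2012.

M. de Berg, D. Kar, A. Khan, and R. Kundu. On linear-size guillotine-separable subsets of fat convex objects, disks, and squares. arXiv:2607.24147, 2026.

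R.M. Frongillo and I.A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108(4):857–879, 2021.

J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

N.S. Lambert. Elicitation and evaluation of statistical forecasts. Working paper, Stanford University, 2012.

N.S. Lambert, D.M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

N.S. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. *Proceedings of the 10th ACM Conference on Electronic Commerce*, 2009.

K. Osband. *Providing incentives for better cost forecasting*. PhD thesis, University of California, Berkeley, 1985.

J. Pach and G. Tardos. Cutting glass. *Discrete & Computational Geometry*, 24, 2000.

M.S. Paterson and F.F. Yao. Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete & Computational Geometry*, 5:485–503, 1990.

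M.S. Paterson and F.F. Yao. Optimal binary space partitions for orthogonal objects. *Journal of Algorithms*, 13:99–113, 1992.

R.T. Rockafellar. *Convex analysis*. Princeton University Press, 1970.

C.A. Rogers and G.C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33:270–281, 1958.
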